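# How Many Components Can a Sparse Subspace Clustering Graph Have?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse subspace clustering (SSC) links each data point to the points in its $\ell_1$-minimal representation. The resulting graph can be disconnected inside a single subspace of dimension $d\ge4$. Wang, Wang and Singh [9] repair this by merging components, and their analysis rests on every component having at least $d+1$ points. We determine how far this bound can be improved for data in general position. For every $d\ge 9$, the least number of points that produce $K$ components is $2dK-O_d(1)$. In every dimension $d\ge4$, the number of components can be linear in the number of points. We also show that the smallest data set with a disconnected graph has $2d+\Theta(\sqrt d)$ points. For all $d\ge 4$ and $K\ge 2$, we determine the least excess of the average component size over $d$ up to a factor $O(\sqrt{\log d})$. The lower bounds hold for noisy SSC under the hypotheses of [9], and the examples survive small adversarial noise.

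## 1 INTRODUCTION

Subspace clustering asks for a partition of data points according to the low-dimensional subspaces on which they lie. Sparse subspace clustering [5] writes each point as a combination of the others with least $\ell_1$ norm, and then clusters the graph of nonzero coefficients. Under separation conditions this graph has no edges between different subspaces [5, 8, 10]. It may still break one subspace into several pieces [7].

Wang, Wang and Singh [9] showed that the pieces can be reassembled, even under noise. Their key step is that each point selects at least $d$ others. Every component therefore has at least $d+1$ points and approximately determines its subspace. It follows that $N$ points on a subspace form at most $N/(d+1)$ components.

We ask how much of this fragmentation can really occur. In a fixed dimension, many components of bounded size must lie almost on top of one another, and one might expect $\ell_1$ minimization to join them. It need not. We construct arbitrarily many components with at most 12 points each in $\mathbb R^4$, and with exactly $2d$ points each in $\mathbb R^d$ for $d\ge9$. A trace inequality shows that $2d$ is optimal. Thus the bound of [9] improves from $N/(d+1)$ to $N/(2d)+O_d(1)$, and for $d\ge9$ no further. When $d$ is large and the number of components is subexponential in $d$, the answer is different: components of size $(1+o(1))d$ are possible.

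### 1.1 Problem setup and notations

We study one cluster at a time. Let $X=(x_1,\dots,x_N)$, $N>d$, consist of unit vectors in a $d$-dimensional subspace $\mathcal S$, which we identify with $\mathbb R^d$ when convenient. The data are in *general position* if any $d$ of them are linearly independent. Unmarked norms are Euclidean and logarithms are natural.

For each $i$, SSC solves
$$\min_{c}\ \|c\|_1\quad\text{s.t.}\quad x_i=Xc,\quad c(i)=0. \tag{1.1}$$
An *SSC graph* is obtained by choosing a minimizer for each $i$ and joining $i$ to its support by undirected edges. Our bounds and examples are valid for every choice of minimizers.

Let $N_d(K)$ be the least size of a data set in general position in $\mathbb R^d$ that has an SSC graph with at least $K$ components. The *excess*
$$e_d(K)=N_d(K)/K-d$$
is the number of points per component needed beyond a basis. The *inradius* of $X$ [8, 10] is
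$$\rho=\min_i\ \min_{v\in\mathcal S,\ \|v\|=1}\ \max_{j\ne i}|\langle v,x_j\rangle| .$$

## 2 RELATED WORK

Nasihatkon and Hartley [7] proved that the SSC graph is connected for $d\le3$ under mild nondegeneracy assumptions, and that this fails in higher dimensions. Their example in $\mathbb R^4$ places points near two orthogonal great circles. We borrow from them the use of polytope geometry and the idea of keeping a component close to a proper subspace. What is new in our construction is that the components can be arbitrarily close to each other without growing in size.

Merging components by their spans was suggested for noiseless data in [5] and analyzed, with and without noise, in [9]. Ackermann, Yang and Rosenhahn [2] study edges that exist but have negligible weight. Abdolali, Gillis and Rahmati [1] use the two-circle example to test a remedy for over-segmentation. Zhang and Xia [12] relate the connectivity of a general representation matrix to its rank. We know of no earlier bounds on $N_d(K)$ other than those in Table 1.

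*Table 1: Bounds on $N_d(K)$ for $d\ge4$.*

| Source | Regime | Lower bound | Upper bound |
|---|---|---|---|
| [7] | $K=2$ | – | finite |
| [9] | all $K$ | $(d+1)K$ | – |
| here | $K=2$ | $2d+\sqrt d/6$ | $2d+O(\sqrt d)$ |
| here | $d=4$ | $8K-O(1)$ | $12K$ |
| here | $5\le d\le 8$ | $2dK-O(1)$ | $(2d+2)K$ |
| here | $d\ge9$ | $2dK-O_d(1)$ | $2dK$ |

Our lower bounds on the excess reduce to the rank of a matrix close to the identity. For that step we use the standard argument behind the Welch bound [11] and a theorem of Alon [3].

## 3 THE NUMBER OF COMPONENTS

We first state the results for noiseless data and then extend them to the noise model of [9]. Section 3.3 explains the construction in dimension four. Complete proofs are in the appendices.

### 3.1 The noiseless case

Put $m_4=12$, $m_d=2d+2$ for $5\le d\le8$, and $m_d=2d$ for $d\ge9$.

**Theorem 3.1 (Many components).** *Let $d\ge4$ and $K\ge2$.*

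*(a) In any SSC graph of data in general position, at most $(7d)^d$ components have fewer than $2d$ points.*

*(b) There is a data set in general position in $\mathbb R^d$, made of $K$ blocks of $m_d$ points, whose SSC graphs have no edge between blocks. Its inradius is at least $1/(10\sqrt d)$.*

*Consequently, for $d\ge9$,*
$$2dK-d(7d)^d\ \le\ N_d(K)\ \le\ 2dK .$$

The next theorem covers every $K$. It also shows that the number of exceptional components in part (a) can be exponential in $d$.

**Theorem 3.2 (Any number of components).** *There are absolute constants $c_0,C_0>0$ such that for all $d\ge4$ and $K\ge2$, with $u=\min\{1,(\log K)/d\}$,*
$$\max\left\{\frac{\sqrt d}{12},\ c_0\,d\sqrt{\frac{u}{\log(3/u)}}\right\}\ \le\ e_d(K)\ \le\ C_0\sqrt{d\,\min\{K,\ \log(Kd),\ d\}} . \tag{3.1}$$
*In particular, $N_d(2)=2d+\Theta(\sqrt d)$.*

The two sides of (3.1) always differ by a factor $O(\sqrt{\log d})$. They have the same order when $K$ is bounded and when $\log K=\Omega(d)$.

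### 3.2 The noisy case

Now $X$ is one cluster of a data set in a possibly larger ambient space. We observe $y_j=x_j+\varepsilon_j$ with $\|\varepsilon_j\|\le\xi$, and (1.1) is replaced by
$$\min_c\ \tfrac12\|y_i-Yc\|^2+\lambda\|c\|_1\quad\text{s.t.}\quad c(i)=0. \tag{3.2}$$

**Definition 3.1.** The graph that the solutions of (3.2) define on the cluster is *admissible* if:

1. the solutions for points of the cluster are supported in the cluster;
2. every $d$ columns of $X$ have least singular value at least $\sigma>0$;
3. $2\xi(1+\xi)^2(1+1/\rho)<\lambda<\rho\sigma/2$.

These are the hypotheses under which [9, Lemma C.2] obtains components of size at least $d+1$.

**Theorem 3.3.** *Let $d\ge 4$.*

*(a) Theorem 3.1(a) holds for every admissible graph. If such a graph has at least $K\ge2$ components, then $N/K-d$ is at least the left side of (3.1).*

*(b) For each data set constructed for Theorems 3.1(b) and 3.2, there is $\xi_0>0$ such that every admissible graph with $\xi\le\xi_0$ has at least $K$ components.*

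**Remark 1.** The merging step of [9] may receive $N/(2d)$ pieces from a single subspace when $d\ge9$. This can happen for all admissible $\lambda$ at once, and with an inradius bounded below independently of $N$.

**Remark 2.** Without noise, the size $d+1$ never occurs in a disconnected graph. Suppose that a component has $d+1$ points, and change signs so that their linear dependence has positive coefficients. The dual solution $\nu_i$ of (1.1) for each of these points equals $-1$ on the other $d$. The half-spaces $\langle\nu_i,\cdot\rangle\ge-1$ therefore intersect in the simplex spanned by the component. They also contain every other data point. Since the only unit vectors in this simplex are its vertices, there is no other data point.

### 3.3 Discussion of the four-dimensional example

Let $W=\operatorname{span}(e_1,e_2)\subset\mathbb R^4$. Put a tiny triangle, parallel to $W^\perp$, around each of $e_1$ and $e_2$. Split each of the six vertices into two much closer points. For suitable splitting directions, all dual solutions of (1.1) for these 12 points are close to $\pm e_1\pm e_2$. Their inner products with the points are then close to $\pm1$, the value at which an edge can appear.

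Now rotate a copy of the configuration by an angle $\theta$ in both planes $(e_1,e_3)$ and $(e_2,e_4)$. The inner products between the dual solutions of one copy and the points of the other are close to $\pm\cos\theta$. So there are no edges between the copies, however small $\theta>0$ is, provided the triangles are small enough. Any number of copies can be placed in this way.

In higher dimensions a block of about $2d$ points leaves room to rotate only two or three directions. We choose the dual solutions to be square waves and rotate their lowest Fourier mode, which has the same signs as the wave itself.

## 4 CONCLUSION

For $d\ge9$, the least average size of a component tends to exactly $2d$ as the number of components grows. For a bounded number of components it is $d+\Theta(\sqrt d)$.

Three questions remain open. For $4\le d\le8$ we determine the growth of $N_d(K)$ only within a factor of $3/2$. The gap of order $\sqrt{\log d}$ in (3.1) is not closed. Finally, our examples use several small scales, and we have not estimated the noise level $\xi_0$ that they tolerate.

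## A PROOFS OF THE LOWER BOUNDS

The dual of (1.1) is
$$\max_{\nu\in\mathcal S}\ \langle\nu,x_i\rangle\quad\text{s.t.}\quad|\langle\nu,x_j\rangle|\le1\ \ (j\ne i). \tag{A.1}$$
We call its maximizers the *certificates* of $x_i$. By complementary slackness, every certificate $\nu$ and every minimizer $c$ of (1.1) satisfy $\langle\nu,x_j\rangle=\operatorname{sign}c(j)$ on the support of $c$.

To treat noise at the same time, call a graph on $X$ *$\epsilon$-certified* if for every $i$ there are $\nu_i\in\mathcal S$ and a vector $c_i$, supported on the neighbors of $i$ and with $c_i(i)=0$, such that
$$x_i=Xc_i,\qquad \langle\nu_i,x_i\rangle\ge(1-\epsilon)\|c_i\|_1,\qquad|\langle\nu_i,x_j\rangle|\le1+\epsilon\quad(j\ne i).$$
By duality, SSC graphs are $0$-certified.

Throughout this appendix, $\sigma\in(0,1]$ is a lower bound on the least singular value of every $d$ columns of $X$, and the graph is $\epsilon$-certified with $\epsilon\le\sigma/4$. The vectors $\phi_i=\nu_i/\langle\nu_i,x_i\rangle$ satisfy
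$$\langle\phi_i,x_i\rangle=1,\qquad|\langle\phi_i,x_j\rangle|\le\frac{1+\epsilon}{(1-\epsilon)\|c_i\|_1}\quad(j\ne i). \tag{A.2}$$

**Lemma A.1 (Trace inequality).** *Let $V$ be a union of $k$ components. If $T\subseteq V$ and $\|c_i\|_1\le\kappa$ for all $i\in T$, then $|T|\le(1+\kappa)(|V|-kd)$.*

*Proof.* Let $C$ be the matrix with columns $c_i$. It is block diagonal with respect to the components. By general position each $c_i$ has at least $d$ nonzero entries, so $X_U$ has rank $d$ for every component $U$. Since $X_U(I-C_{UU})=0$, the matrix $I-C_{UU}$ has rank at most $|U|-d$. Hence $I-C_{VV}$ and its submatrix $I-C_{TT}$ have rank at most $|V|-kd$.

The columns of $I-C_{TT}$ have $\ell_1$ norm at most $1+\kappa$, so its eigenvalues have modulus at most $1+\kappa$. At most $|V|-kd$ of them are nonzero, and their sum is $|T|$. ∎

*Proof of Theorem 3.1(a).* By comparison of volumes, an $s$-separated subset of the unit ball of a $d$-dimensional normed space has at most $(1+2/s)^d$ points.

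If $\epsilon>1/(4d)$, then $\sigma>1/d$. Any two data points are at distance at least $\sqrt2\sigma$, so $N\le(1+2d)^d$ and we are done.

Suppose that $\epsilon\le1/(4d)$. If a component $V$ has at most $2d-1$ points, Lemma A.1 with $T=V$ gives an $i\in V$ with
$$\|c_i\|_1\ge\frac d{|V|-d}\ge\frac d{d-1}.$$
By (A.2), for all $j\ne i$,
$$|\langle\phi_i,x_j\rangle|\le\Big(1+\frac2{3d}\Big)\Big(1-\frac1d\Big)\le1-\frac1{3d}.$$
Consider the norm whose unit ball is $\operatorname{conv}(\pm x_1,\dots,\pm x_N)$. The functional $\phi_i$ has dual norm one, so $x_i$ is at distance at least $1/(3d)$ from every other data point. There are at most $(1+6d)^d\le(7d)^d$ such indices $i$. ∎

*Proof of the lower bound in Theorem 3.2.* Suppose that there are at least $K$ components. For $\mu\in(0,1)$, let $H=\{i:\|c_i\|_1>2/\mu\}$. Lemma A.1 gives $N-|H|\le(1+2/\mu)(N-Kd)$, that is,
$$\frac NK-d\ \ge\ \frac\mu2\Big(d-\frac{|H|}K\Big). \tag{A.3}$$
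The matrix $B=(\langle\phi_i,x_j\rangle)_{i,j\in H}$ has rank at most $d$ and unit diagonal. By (A.2) and $\epsilon\le1/4$, its other entries have modulus at most $\mu$.

First take $\mu=1/(2\sqrt d)$. Then
$$|H|^2=(\operatorname{tr}B)^2\le d\,\|B\|_F^2\le d|H|+|H|^2/4 ,$$
so $|H|\le4d/3$. Since $K\ge2$, (A.3) gives $N/K-d\ge\sqrt d/12$.

Next let $\ell=\log(3/u)\ge1$ and take $\mu=c_1\sqrt{u/\ell}$, where $0<c_1<1/4$. Since $\log(\ell/u)\le2\ell$,
$$\mu^2\log(1/\mu)\le c_1^2\big(1+\log(1/c_1)\big)u<c_Au$$
for a small absolute constant $c_1$, with $c_A$ as in Lemma E.1.

If $\mu<d^{-1/2}$, the first bound already gives $N/K-d\ge\mu d/12$. Otherwise we claim that $|H|\le Kd/2$. If not, then $|H|\ge\max\{K,d\}$, so $\mu\ge|H|^{-1/2}$ and Lemma E.1 yields
$$d\ge\frac{c_A\log K}{\mu^2\log(1/\mu)}>\frac{\log K}u\ge d,$$
a contradiction. Now (A.3) gives $N/K-d\ge\mu d/4$. Take $c_0=c_1/12$. ∎

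## B PROOF OF THEOREM 3.1(b)

### B.1 Gluing blocks

Call a list of unit vectors *redundant* if it spans $\mathbb R^d$ after any one entry is deleted. Repeated entries are allowed. Redundancy is an open condition.

**Proposition B.1.** *Let $X^{(m)}\to X$ with $X$ redundant, and let $\nu^{(m)}$ be a certificate of the $i$th point of $X^{(m)}$. Then the sequence $\nu^{(m)}$ is bounded, and its limit points are certificates of $x_i$.*

*Proof.* Boundedness holds because the $x_j$ with $j\ne i$ span. Feasibility passes to the limit. If $\nu$ is feasible for $X$, then $(1-o(1))\nu$ is feasible for $X^{(m)}$, so every limit point has objective value at least $\langle\nu,x_i\rangle$. ∎

A data set partitioned into blocks is *split* if every certificate $\nu$ of every point satisfies $|\langle\nu,x\rangle|<1$ for all points $x$ of the other blocks. By complementary slackness, its SSC graphs have no edge between blocks.

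**Lemma B.1.** *Let $V$ be redundant, and let $R_1,\dots,R_K$ be orthogonal maps. Suppose that $|\langle R_k\nu,R_lx\rangle|<1$ whenever $k\ne l$, $x\in V$, and $\nu$ is a certificate of a point of $V$ within $V$. Then every data set close enough to $(R_1V,\dots,R_KV)$ is split. In particular, there are split data sets in general position arbitrarily close to it.*

*Proof.* For a point of $R_kV$, problem (A.1) in the union is obtained from the problem in $R_kV$ by adding constraints. All maximizers of the smaller problem satisfy these constraints strictly. The two problems therefore have the same maximizers, and the union is split. By Proposition B.1, it cannot be a limit of data sets that are not split. Finally, general position is a dense condition. ∎

### B.2 The templates

Write $\mathbb R^d=W\oplus Z$ as an orthogonal sum. A *template* is a list of pairs $(q_j,z_j)\in W\times Z$, divided into groups $A_1,\dots,A_r$. Each $q_j$ is a unit vector, and each $z_j$ is a unit vector or zero. Below, $e_1,\dots,e_r$ and (in Case III) $f$ form an orthonormal basis of $W$. The unit vectors $\zeta_1,\dots,\zeta_{1+\dim Z}$ are the vertices of a regular simplex in $Z$ centered at the origin.

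**Case I ($d=4$).** Let $r=2$ and $\dim Z=2$. For $a=1,2$, let $A_a=\{(e_a,\zeta_1),(e_a,\zeta_2),(e_a,\zeta_3)\}$.

**Case II ($5\le d\le8$).** Let $r=d-2$ and $\dim Z=2$. Let $A_a=\{(e_a,\zeta_a),(e_a,-\zeta_a)\}$ for $a\le3$, and $A_a=\{(e_a,0)\}$ for $a>3$.

**Case III ($d\ge9$).** Let $r=d-4\ge5$ and $\dim Z=3$. For a parameter $0\le\eta\le1/2$, put $\gamma=\sqrt{1-\eta^2}$ and $q_\pm=\gamma e_r\pm\eta f$. Let
$$\begin{aligned}
A_a&=\Big\{\Big(\tfrac{e_a+f}{\sqrt2},\,\zeta_a\Big),\ \Big(\tfrac{e_a-f}{\sqrt2},\,-\zeta_a\Big)\Big\}&&(a\le4),\\
A_a&=\Big\{\Big(\tfrac{e_a+f}{\sqrt2},\,0\Big)\Big\}&&(5\le a\le r-1),\\
A_r&=\{(q_+,0),\ (q_-,0)\}.
\end{aligned}$$
The two members of $A_r$ in Case III are *special*. All other members of the templates are *ordinary*. The templates have $6$, $d+1$ and $d+1$ members, respectively. We will turn each ordinary member into two data points and each special member into one, which gives $m_d$ points.

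**Proposition B.2.** *Assume $\eta>0$ in Case III. The vectors $q_j+z_j$ span $\mathbb R^d$. They still span after we delete either all the other members of the group of one ordinary member, or one special member.*

*Proof.* In Case I, the differences within one full group span $Z$. In Case II, the differences within any two of $A_1,A_2,A_3$ do. One member of each group then supplies $e_1,\dots,e_r$.

In Case III, the differences within $A_1,\dots,A_4$ are $\sqrt2f+2\zeta_a$, and their sum is $4\sqrt2f$. So they span $\mathbb Rf\oplus Z$, and one member of each group completes a spanning set. If one of these four differences is unavailable, use the other three together with $q_+-q_-=2\eta f$. ∎

We next define the vectors that the certificates will approach. Extend $e_a$ to all integers $a$ by $e_{a+r}=-e_a$, and put
$$w_a=e_a+e_{a+1}+\dots+e_{a+r-1},\qquad s_{ab}=\langle w_a,e_b\rangle\in\{\pm1\}.$$
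Let $\omega_a\in\operatorname{span}(e_1,\dots,e_r)$ be the vector with $\langle\omega_a,q_j\rangle=s_{ab}$ for all $j\in A_b$ and $1\le b\le r$. In Cases I and II, $\omega_a=w_a$. In Case III,
$$\omega_a=\sqrt2\,(w_a-\chi s_{ar}e_r),\qquad\chi=1-\tfrac1{\sqrt2\gamma}\in(0,\tfrac13).$$
Since $w_a-w_{a+1}=2e_a$, we have the following property.

> **(O)** For $1\le a\le r$, the functionals $\omega_a$ and $-\omega_{a+1}$ both equal $1$ at $q_j$ for $j\in A_a$. At every other $q_j$ they take opposite values in $\{\pm1\}$.

In Case III we also define
$$\omega_\pm=\pm\sqrt2f+\frac{1+\sqrt2\eta}\gamma\,e_r .$$
Then $\langle\omega_+,q_-\rangle=\langle\omega_-,q_+\rangle=1$, and $\langle\omega_\pm,q_j\rangle=\pm\operatorname{sign}\langle f,q_j\rangle$ for ordinary $j$.

Let $Q^0$ be the set of all $q_j$, and let $\Omega^0$ be the finite set of all the vectors $\omega$ just defined. In Case III both sets are evaluated at $\eta=0$. Note that $-\omega_a=\omega_{a+r}$, and that $|\langle\omega,q\rangle|=1$ for all $\omega\in\Omega^0$ and $q\in Q^0$.

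**Lemma B.2 (Rotation).** *There are orthogonal maps $R_\theta$, $0\le\theta\le\pi/3$, such that:*

*(a) $|\langle R_\theta\omega,R_{\theta'}q\rangle|<1$ for all $\theta\ne\theta'$, $\omega\in\Omega^0$ and $q\in Q^0$;*

*(b) every unit vector $v$ has $|\langle v,x\rangle|\ge1/(9.5\sqrt d)$ for some $x\in R_0Q^0\cup R_{\pi/3}Q^0$.*

*Proof.* The vectors $\sum_{b=1}^r\cos(\pi b/r)e_b$ and $\sum_{b=1}^r\sin(\pi b/r)e_b$ are orthogonal, with squared norm $r/2$. The orthogonal projection $P_0$ onto their span satisfies $\langle e_a,P_0e_b\rangle=\frac2r\cos\frac{\pi(a-b)}r$ for all integers $a,b$. Summing the cosines gives, for $a\le b\le a+r-1$,
$$\langle w_a,P_0e_b\rangle=\frac2r\cdot\frac{\sin\big(\pi(b-a+\frac12)/r\big)}{\sin(\pi/2r)}\in\Big[\frac2r,\,2\Big].$$
Hence $s_{ab}\langle w_a,P_0e_b\rangle\in[2/r,2]$ for all $a,b$.

Let $P=P_0$ in Cases I and II, and $P=P_0+ff^\top$ in Case III. We claim that
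$$0<\langle\omega,q\rangle\langle\omega,Pq\rangle<4\qquad(\omega\in\Omega^0,\ q\in Q^0). \tag{B.1}$$
In Cases I and II this was just shown. In Case III there are three possibilities.

- If $\omega=\omega_a$ and $q$ comes from $A_b$, the product is $1$ or $\sqrt2$ times $s_{ab}\langle w_a-\chi s_{ar}e_r,P_0e_b\rangle$. The latter lies in $[2(1-\chi)/r,\ 2+2\chi/r]$.
- If $\omega=\omega_\pm=\pm\sqrt2f+e_r$ and $q$ is ordinary, the product differs from $1$ by at most $\sqrt2/r$.
- If $\omega=\omega_\pm$ and $q=e_r$, the product is $2/r$.

This proves (B.1).

In all cases $\operatorname{rank}P=\dim Z$. Fix a linear isometry $J$ from the range of $P$ onto $Z$. For $v$ in the range of $P$, set
$$R_\theta v=\cos\theta\,v+\sin\theta\,Jv,\qquad R_\theta Jv=-\sin\theta\,v+\cos\theta\,Jv,$$
and let $R_\theta$ fix $W\cap\ker P$. For $\omega,q\in W$,
$$\langle R_\theta\omega,R_{\theta'}q\rangle=\langle\omega,q\rangle-\big(1-\cos(\theta-\theta')\big)\langle\omega,Pq\rangle .$$
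Since $0<1-\cos(\theta-\theta')\le1/2$, part (a) follows from (B.1).

For (b), let $m$ be the largest of the moduli $|\langle v,x\rangle|$ in question. Each of our basis vectors of $W$ is a combination of $Q^0$ with coefficients of $\ell_1$ norm at most $2\sqrt2$. So the $W$-components of $v$ and of $R_{\pi/3}^\top v$ have norm at most $L=2\sqrt{2d}\,m$. The second of these components is $(I-\frac12P)v_W+\frac{\sqrt3}2J^{-1}v_Z$. Hence $\|v_Z\|\le4L/\sqrt3$, and $1\le(1+4/\sqrt3)L\le9.5\sqrt d\,m$. ∎

### B.3 From a template to a block

In Case III, fix $\eta>0$. Constants in $O(\cdot)$ may depend on $d$ and $\eta$. For small $\delta>0$, put
$$p_j=\sqrt{1-\delta^2}\,q_j+\delta z_j\quad\text{if }z_j\ne0,\qquad p_j=q_j\quad\text{if }z_j=0,$$
with one exception. In Case III, let $p_+=v_+/\|v_+\|$, where
$$v_+=q_++\delta^2\sum_{j\in A_5\cup\dots\cup A_{r-1}}q_j .$$
Let $D$ act as the identity on $W$ and as multiplication by $\delta$ on $Z$. Then $D^{-1}p_j=q_j+z_j+O(\delta^2)$. In particular, the $p_j$ are pairwise distinct up to sign. Since $\langle v,p_j\rangle=\langle Dv,D^{-1}p_j\rangle$, we also obtain
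$$\langle v,p_j\rangle=O(\delta^2)\text{ for all $j$ in a spanning set of Proposition B.2}\ \Longrightarrow\ \|v\|=O(\delta). \tag{B.2}$$
For an ordinary $i$, define
$$F_i=\{\nu:\ \langle\nu,p_i\rangle=1,\ \ |\langle\nu,p_j\rangle|\le1\text{ for all }j\}.$$

**Lemma B.3 (Thickening).**

*(a) For each ordinary $i\in A_a$ there is $t_i\perp p_i$ such that every maximizer of $\langle\cdot,t_i\rangle$ on $F_i$ is $\omega_a+O(\delta)$, and every minimizer is $-\omega_{a+1}+O(\delta)$.*

*(b) In Case III, the only certificate of $p_\pm$ within the list $(p_j)$ is $\omega_\pm+O(\delta)$.*

*Proof.* (a) Put $s_j^+=\langle\omega_a,q_j\rangle$ and $s_j^-=\langle-\omega_{a+1},q_j\rangle$, and write $\equiv$ for equality modulo $\mathbb Rp_i$. Let $y=\sum_{j\in A_a\setminus\{i\}}p_j$. By Proposition B.2, applied after the map $D^{-1}$, we can write $y\equiv\sum_{j\notin A_a}b_jp_j$ with coefficients $b_j$ that stay bounded as $\delta\to0$.

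Fix a constant $M\ge1+2\max_j|b_j|$, and let $t_i\perp p_i$ satisfy
$$t_i\equiv y+M\sum_{j\notin A_a}s_j^+p_j .$$
By (O) and the identity $-y=y-2y$,
$$-t_i\equiv y+\sum_{j\notin A_a}(Ms_j^--2b_j)p_j .$$
So for both signs, $\pm t_i\equiv\sum_{j\ne i}\alpha_j^\pm s_j^\pm p_j$ with $1\le\alpha_j^\pm\le2M$. Maximizing $\pm\langle\nu,t_i\rangle$ on $F_i$ is therefore the same as minimizing the sum of nonnegative terms
$$\sum_{j\ne i}\alpha_j^\pm\big(1-s_j^\pm\langle\nu,p_j\rangle\big). \tag{B.3}$$

We show that the minimum is $O(\delta^2)$. Let $\omega$ be $\omega_a$ or $-\omega_{a+1}$, according to the sign. The ordinary points of a group $A_b$ all have the same inner product with $e_b$, and are orthogonal to the rest of $e_1,\dots,e_r$. Changing the $e_b$-coordinates of $\omega$ by $O(\delta^2)$ thus gives a vector $\nu$ with $\langle\nu,p_j\rangle=s_j^\pm$ for every ordinary $j$. In Case III the ordinary points are orthogonal to $e_r$. A further change of $O(\delta^2)$ in that coordinate makes both special constraints hold with slack $O(\delta^2)$. The resulting vector lies in $F_i$ and gives (B.3) the value $O(\delta^2)$.

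At any minimizer $\nu$ of (B.3), every term is therefore $O(\delta^2)$. Hence $\langle\nu-\omega,p_j\rangle=O(\delta^2)$ for all $j$, and (B.2) applies.

(b) For $a\le4$, let $p_{a,+}$ and $p_{a,-}$ be the two points of $A_a$, in the order listed. Then
$$\|v_+\|\,p_+-p_-=\frac{\eta}{2\sqrt{2(1-\delta^2)}}\sum_{a\le4}(p_{a,+}-p_{a,-})+\delta^2\sum_{j\in A_5\cup\dots\cup A_{r-1}}p_j .$$
For either sign, the $d$ points other than $p_\pm$ form a basis, by Proposition B.2. The identity expresses $p_\pm$ in this basis. Every coefficient is nonzero, and the coefficient of $p_j$ has sign $\langle\omega_\pm,q_j\rangle$. Complementary slackness forces
$$\langle\nu,p_j\rangle=\langle\omega_\pm,q_j\rangle=\langle\omega_\pm,p_j\rangle+O(\delta^2)$$
on this basis, and (B.2) applies again. ∎

Now fix $\delta$. Let $V_\tau$ be the list obtained from $(p_j)$ by replacing each ordinary $p_i$ with the two unit vectors
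$$x_i^\pm=\frac{p_i\pm\tau t_i}{\sqrt{1+\tau^2\|t_i\|^2}} .$$
It has $m_d$ entries. The list $V_0$ is redundant by Proposition B.2, and so is $V_\tau$ for small $\tau$.

**Lemma B.4 (Doubling).** *As $\tau\downarrow0$, all certificates in $V_\tau$ stay bounded. Every limit point of certificates of $x_i^\pm$ maximizes $\pm\langle\cdot,t_i\rangle$ on $F_i$. The certificates of the special points converge to those of Lemma B.3(b).*

*Proof.* The first and last claims follow from Proposition B.1, since repeating a constraint changes nothing. For the second, consider $x_i^+$; the other sign is symmetric. Let certificates $\nu_\tau$ converge to $\nu^*$ along a sequence $\tau\downarrow0$. The certificates of a copy of $p_i$ in $V_0$ are exactly the elements of $F_i$, so $\nu^*\in F_i$.

Take any $\nu\in F_i$ and $0<s<1$, and put $\nu'=(1-s)\nu+sp_i$. Then $\nu'\in F_i$, and $|\langle\nu',p_j\rangle|<1$ for $j\ne i$. So $\nu'/\langle\nu',x_i^-\rangle$ is feasible in the dual problem of $x_i^+$ when $\tau$ is small. Its objective value is $1+2\tau\langle\nu',t_i\rangle+O(\tau^2)$.

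On the other hand, the constraint $\langle\nu_\tau,x_i^-\rangle\le1$ gives
$$\langle\nu_\tau,x_i^+\rangle\le1+2\tau\langle\nu_\tau,t_i\rangle+O(\tau^2).$$
Comparing the two values yields $\langle\nu^*,t_i\rangle\ge\langle\nu',t_i\rangle$. Let $s\to0$. ∎

*Proof of Theorem 3.1(b).* Fix $0=\theta_1<\dots<\theta_K=\pi/3$. By Lemma B.2(a), there is $\Delta>0$ such that $|\langle R_{\theta_k}\nu,R_{\theta_l}x\rangle|<1$ whenever $k\ne l$, $\nu$ is within $\Delta$ of $\Omega^0$, and $x$ is within $\Delta$ of $Q^0$.

Choose $\eta$ (in Case III), then $\delta$, then $\tau$ sufficiently small. By Lemmas B.3 and B.4, all points of $V_\tau$ are within $\Delta$ of $Q^0$, and all their certificates are within $\Delta$ of $\Omega^0$. Lemma B.1 now gives a split data set in general position, with $K$ blocks of $m_d$ points.

Every vector $R_{\theta_k}q$ with $q\in Q^0$ is approximated, as closely as we wish, by at least two data points. Lemma B.2(b) therefore gives $\rho\ge1/(10\sqrt d)$. ∎

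## C PROOF OF THE UPPER BOUND IN THEOREM 3.2

Let $e_1,\dots,e_d,f_1,f_2$ now denote the standard basis of $\mathbb R^{d+2}$. Divide the coordinates into two classes: $f_1$ with the odd-indexed $e_j$, and $f_2$ with the even-indexed $e_j$. Let $\mathcal S$ be the $d$-dimensional space of vectors whose coordinates sum to zero on each class.

**Lemma C.1.** *Let $1\le h\le d/2$ be an integer and let $b=\lceil d/h\rceil$. There is a redundant list of $d+h$ unit vectors in $\mathcal S$, each of $\ell_1$ norm at most $3$, in which every point has a unique certificate. This certificate is the orthogonal projection onto $\mathcal S$ of a vector of $\ell_1$ norm at most $10b$.*

*Proof.* For $j\le d$, let $x_j=(e_j-f_1)/\sqrt2$ if $j$ is odd and $x_j=(e_j-f_2)/\sqrt2$ if $j$ is even. These vectors form a basis of $\mathcal S$.

Partition $[d]=\{1,\dots,d\}$ into intervals $I_1,\dots,I_h$ with lengths between $2$ and $b$. In an interval with $n_1$ odd and $n_2$ even elements, set $w_j=1/n_1$ for odd $j$ and $w_j=-1/n_2$ for even $j$. For small $\delta>0$, put
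$$y_\alpha=\sum_{j\in I_\alpha}w_jx_j+\delta\sum_{j\in[d]\setminus I_\alpha}x_j,\qquad x_{d+\alpha}=y_\alpha/\|y_\alpha\|\qquad(1\le\alpha\le h).$$
At $\delta=0$ we have $1\le\|y_\alpha\|\le\sqrt2$ and $\|y_\alpha\|_1=2\sqrt2$. This gives the $\ell_1$ bound on the points.

Fix $\alpha$. The definition of $x_{d+\alpha}$ is a linear relation $\sum_{j\in T}a_jx_j=0$ on $T=[d]\cup\{d+\alpha\}$. Its coefficients are $w_j$, $\delta$ and $-\|y_\alpha\|$. They are all nonzero, so any $d$ points indexed by $T$ form a basis, and the list is redundant. Also $\|a\|_1\le4$.

Let $i\in I_\alpha\cup\{d+\alpha\}$, so that $|a_i|\ge1/b$. Define $\nu\in\mathcal S$ by $\langle\nu,x_j\rangle=-\operatorname{sign}(a_j/a_i)$ for $j\in T\setminus\{i\}$. Then
$$\langle\nu,x_i\rangle=\sum_{j\in T\setminus\{i\}}|a_j/a_i|\le4b .$$
For $j\in[d]\setminus I_\alpha$, the value $\langle\nu,x_j\rangle$ is the constant $s=-\operatorname{sign}a_i$. Since the $w_j$ sum to zero on each interval, $\langle\nu,x_{d+\beta}\rangle=O(\delta)$ for $\beta\ne\alpha$. So $\nu$ is feasible. Its value equals the $\ell_1$ norm of the representation of $x_i$ given by $a$, so both are optimal. Complementary slackness shows that $\nu$ is the only certificate.

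Finally, the vector
$$\tilde\nu=\sqrt2\Big(\sum_{j\in I_\alpha}\big(\langle\nu,x_j\rangle-s\big)e_j-s(f_1+f_2)\Big)$$
has the same inner products with $x_1,\dots,x_d$ as $\nu$, so it projects to $\nu$. It satisfies $\|\tilde\nu\|_1\le\sqrt2(6b+2)\le10b$. ∎

*Proof of the upper bound.* Theorem 3.1(b) gives $e_d(K)\le2d$. It remains to show that $e_d(K)\le4h$ for each of the two values of $h$ below. This is immediate if $h>d/2$. Otherwise we apply Lemma B.1 to the list of Lemma C.1 and obtain $e_d(K)\le h$. We only need to supply the orthogonal maps. Note that $b\le2d/h$.

*Random maps.* Take $h=\lceil49\sqrt{d\log(Kd)}\rceil$, and let $R_1,\dots,R_K$ be independent Haar-distributed orthogonal maps of $\mathcal S$. Certificates have norm at most $10b$. For $k\ne l$, a certificate $\nu$ and a point $x$, Lemma E.2 gives
$$\Pr\big(|\langle R_k\nu,R_lx\rangle|\ge1\big)\le2e^{-d/(200b^2)}\le2e^{-h^2/(800d)}\le2(Kd)^{-3}.$$
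There are at most $K^2(3d/2)^2$ such events, and $Kd\ge8$. With positive probability none of them occurs.

*Explicit maps.* Let $m\ge d/2$ be the size of a coordinate class. Let $U_m$ be the $m\times m$ circulant matrix whose eigenvalue on the character $j\mapsto e^{2\pi\mathrm i jk/m}$ is $e^{2\pi\mathrm i k|k|/m}$ for $|k|<m/2$. If $m$ is even, let the eigenvalue at $k=m/2$ be $1$. Opposite frequencies have conjugate eigenvalues, so $U_m$ is real and orthogonal. It fixes the constant vectors.

For $0<|t|<K$, each entry of $U_m^t$ is within $1/m$ of a sum
$$\frac1m\sum_{|k|<m/2}e^{2\pi\mathrm i(tk|k|+jk)/m}.$$
Apply Lemma E.3 to the ranges $k\ge0$ and $k<0$, with $|\Lambda|=2|t|/m$. It shows that all these entries have modulus at most $C_1\sqrt{K/d}$, for an absolute constant $C_1$.

Let $U$ be the direct sum of the matrices for the two classes. It preserves $\mathcal S$. Take $R_k=U^k|_{\mathcal S}$. For $k\ne l$,
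$$|\langle R_k\nu,R_lx\rangle|=|\langle\tilde\nu,U^{l-k}x\rangle|\le30\,b\,C_1\sqrt{K/d}\le60\,C_1\sqrt{Kd}/h .$$
This is less than $1$ for $h=\lceil61\,C_1\sqrt{Kd}\rceil$. ∎

## D PROOFS FOR NOISY SSC

The following lemma strengthens [9, Lemma C.2]: the support of a Lasso solution carries an exact and nearly optimal representation of the clean point. Its first step, a bound on $\|c\|_1$ by comparison with a noiseless solution, follows [9, 10].

**Lemma D.1.** *Every admissible graph is $\epsilon$-certified with $\epsilon=2\xi/\rho\le\sigma/4$. Moreover, the vectors $\nu_i$ can be chosen so that $|\langle\nu_i,x_j\rangle|\ge1-\epsilon$ for every $j$ in the support of the $i$th Lasso solution.*

*Proof.* Let $c$ be the solution of (3.2) for $y_i$. Put $\hat\nu=(y_i-Yc)/\lambda$, and let $\nu$ be its orthogonal projection onto $\mathcal S$. The optimality conditions say that $|\langle\hat\nu,y_j\rangle|\le1$ for $j\ne i$, and that $\langle\hat\nu,y_j\rangle=\operatorname{sign}c(j)$ on the support of $c$. Write $\lambda\hat\nu=v+e$, where
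$$v=x_i-Xc\in\mathcal S,\qquad e=\varepsilon_i-\sum_jc(j)\varepsilon_j .$$

Let $\beta=\xi(1+1/\rho)$. Since $\rho,\sigma\le1$, admissibility gives $\beta(1+\xi)^2<\lambda/2$ and $\xi<\rho\sigma/8$. By the definition of $\rho$ and duality, $x_i$ has an exact representation of $\ell_1$ norm at most $1/\rho$. Using it in (3.2) gives $\lambda\|c\|_1\le\beta^2/2+\lambda/\rho$, so $\|c\|_1\le1/\rho+\beta/4$. Hence
$$\|e\|\le\xi(1+\|c\|_1)\le\beta(1+\xi/4)<\lambda/2 .$$

It follows that $\|\hat\nu-\nu\|\le1/2$. We also have
$$\rho\|\nu\|\le\max_{j\ne i}|\langle\nu,x_j\rangle|\le1+\xi\|\hat\nu\| .$$
Together these give $\|\hat\nu\|\le1/2+1/\rho+\|\hat\nu\|/8$, and so $\|\hat\nu\|\le2/\rho$. Thus $\langle\nu,x_j\rangle$ differs from $\langle\hat\nu,y_j\rangle$ by at most $\epsilon=2\xi/\rho\le\sigma/4$. This proves both bounds on $|\langle\nu,x_j\rangle|$. It also gives
$$\|v\|\le\lambda\|\nu\|+\|e\|\le\frac{\lambda(1+\epsilon)}\rho+\frac\lambda2<\frac{5\sigma}8+\frac\sigma4<\sigma .$$

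Let $\Gamma\subseteq\mathcal S$ be the closed convex cone generated by the vectors $\operatorname{sign}(c(j))\,x_j$ with $c(j)\ne0$. It contains $x_i-v$. By Carathéodory's theorem, each point of $\Gamma$ is a positive combination of linearly independent generators. If $d$ generators are used, the point is interior to $\Gamma$ in $\mathcal S$. Hence every boundary point lies in the span of at most $d-1$ data points other than $x_i$. Such a span is at distance at least $\sigma$ from $x_i$.

The segment from $x_i-v$ to $x_i$ therefore misses the boundary, and $x_i\in\Gamma$. So $x_i=Xc_i$ for a vector $c_i$ whose nonzero entries lie in the support of $c$ and have the same signs as $c$. Consequently $\langle\nu,x_i\rangle\ge(1-\epsilon)\|c_i\|_1$, and we take $\nu_i=\nu$. ∎

*Proof of Theorem 3.3.* Part (a) follows from Lemma D.1, since Appendix A treats all $\epsilon$-certified graphs with $\epsilon\le\sigma/4$.

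For (b), recall that the constructed data sets are split. Suppose that admissible graphs with an edge between blocks exist along a sequence $\xi\to0$. Passing to a subsequence, there are fixed $i,j$ in different blocks such that the $i$th Lasso solution uses $j$.

The vectors $\nu_i$ of Lemma D.1 are bounded, and $\epsilon\to0$. Any limit point $\nu$ is feasible for (A.1). It is also optimal, because $\langle\nu_i,x_i\rangle\ge(1-\epsilon)\|c_i\|_1$ and $c_i$ is feasible for (1.1). But $|\langle\nu,x_j\rangle|=1$, which is impossible in a split data set. ∎

## E RESULTS FROM THE LITERATURE

These results are used only for the bounds in (3.1).

**Lemma E.1 (Alon [3]).** *There is an absolute constant $c_A>0$ with the following property. If a real $n\times n$ matrix has unit diagonal and off-diagonal entries of modulus at most $\mu$, where $n^{-1/2}\le\mu<1/4$, then its rank is at least $c_A\log n/(\mu^2\log(1/\mu))$.*

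**Lemma E.2 (Spherical caps [4]).** *If $v$ is uniform on the unit sphere of $\mathbb R^d$ and $x$ is a unit vector, then $\Pr(|\langle v,x\rangle|\ge t)\le2e^{-dt^2/2}$ for all $t\ge0$.*

**Lemma E.3 (Van der Corput; see [6, Theorem 2.2]).** *Let $\varphi$ be a real quadratic polynomial with $\varphi''=\Lambda\ne0$, and let $I$ be a set of at most $m$ consecutive integers. Then $\big|\sum_{k\in I}e^{2\pi\mathrm i\varphi(k)}\big|\le C\big(m|\Lambda|^{1/2}+|\Lambda|^{-1/2}\big)$ for an absolute constant $C$.*
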